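\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Computational Limit of Classification\\ with Multiple Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

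\begin{document}
\maketitle

\noindent
{\bf Abstract:}
Between hard and soft classification lies the task of locating the $K$ boundaries at which the conditional class probability crosses $K$ given levels. When these boundaries are hyperplanes the task is statistically easy, but its empirical risk cannot be minimized efficiently. In this paper we determine exactly how small an excess risk can be guaranteed in polynomial time. The answer is an explicit constant, which we obtain for every set of levels and every specification of which boundaries are parallel. Nothing is assumed about the covariate distribution, or about the class probability between the boundaries. We give an algorithm which returns linear boundaries with excess risk arbitrarily close to this constant. Under a standard lattice assumption, we show that no polynomial-time method, linear or not, does better. For equally spaced levels and parallel boundaries the constant is $1/(K+1)$, so that hard classification is computationally the most difficult member of the family. The constant is unchanged when the boundaries cycle through as many as $2\sqrt K-1$ directions. In contrast, when the lower boundaries share one direction and the upper boundaries another, it exceeds $1/4$ for every $K$, and no efficient method has a better guarantee than one which ignores the covariates.

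\section{Introduction}
\label{intro}

In binary classification, a label $Y$ is related to a covariate vector $\bX\in\bbR^d$ through the conditional class probability $p(\bx)$. Methods differ in how much of this function they try to learn. A hard classifier seeks only the set on which $p$ exceeds one half, while a soft classifier estimates $p$ everywhere. Since the first task needs a model for just one level set, it is usually regarded as the easier of the two. The choice between them has been studied through families of loss functions, such as that of \cite{Liu2011}.

Kimes, Hayes, Marron and Liu \cite{Kimes2014} proposed to connect the tasks themselves. Given levels $\pi_1<\dots<\pi_K$, their problem is to sort observations into the $K+1$ risk groups which these levels define. Hard classification, classification with a reject option \cite{Herbei2006} and soft classification arise at $K=1$, $K=2$ and $K=\infty$. The attraction of the problem is that only $K$ boundaries have to be modeled. They fit all $K$ with one margin function, which in linear learning makes the boundaries parallel. An alternative, used in \cite{Wang2008}, is to fit a separate classifier at each level. In both cases the natural loss is intractable, and is replaced by a convex surrogate. However, consistency of a surrogate concerns its minimizer over all functions. Over linear functions, convex surrogates can fail even when the true boundary is linear \cite{Long2010}. This leaves a basic question: if we assume only that the $K$ boundaries are linear, how well can any efficient method find them?

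Partial answers are known at the two ends of the spectrum. At the soft end, the Isotron algorithm learns $p$ when it is an unknown monotone Lipschitz function of a bounded linear score \cite{Kalai2009,Kakade2011}. At the hard end, a linear boundary can be learned under label noise of constant rate \cite{Blum1998,Cohen1997}. If the rate varies but is at most $\eta<1/2$, which is known as Massart noise, then error $\eta+\epsilon$ is attainable \cite{DGT2019,Chen2020,DKT2021}. This is optimal for statistical query algorithms \cite{DK2022,Nasser2022}, and optimal up to a constant factor under lattice assumptions \cite{DKMR2022}. With no model for the labels, even weak learning is hard \cite{Daniely2016,Tiegel2023}. To our knowledge, the computational limit for several boundaries has not been determined, even in order of magnitude.

In this paper, we determine it exactly. We allow any assignment of the $K$ boundaries to margin functions, and so cover the approaches of \cite{Kimes2014} and \cite{Wang2008} and everything between them. To each set of levels and each assignment we attach a number $\Gamma$, the largest of finitely many gaps between the Bayes risk curve and its chords. Excess risk $\Gamma+\epsilon$ is attainable in polynomial time (Theorem~\ref{thm:upper}). Excess risk $\Gamma-\epsilon$ is not, provided that the continuous learning with errors problem of \cite{Bruna2021} is hard (Theorem~\ref{thm:lower}). As an example, suppose that patients are to be placed in ten risk groups, with cutoffs at 10\%, 20\%, \ldots, 90\%. If the nine boundaries are parallel, then $\Gamma=1/10$. If the lower five are parallel, and the upper four are parallel in a possibly different direction, then $\Gamma=5/18$, which is also the guarantee obtained by placing all patients in a single group. With unlimited computation, the excess risk tends to zero in both cases.

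The paper is organized as follows. In Section~\ref{framework} we describe the loss and the model, and define $\Gamma$. In Section~\ref{computation} we present the algorithm. In Section~\ref{statprops} we state its excess risk bound and the matching lower bound. Several examples are worked out in Section~\ref{examples}, and Section~\ref{discussion} contains a discussion. All proofs are given in the Supplementary Materials.

\section{Methodology}
\label{framework}

In this section, we first recall the theoretical loss of \cite{Kimes2014}. We then state our model for the boundaries, and define the quantity which governs its computational difficulty.

\subsection{Theoretical Loss}

Let $\{(\bx_i,y_i)\}_{i=1}^n$ be independent copies of $(\bX,Y)$. We code the labels as $0$ and $1$, so that $p(\bx)=\bbE\{Y\mid\bX=\bx\}$. Fix levels $\bpi=\{\pi_1,\ldots,\pi_K\}$ with $0=\pi_0<\pi_1<\dots<\pi_K<\pi_{K+1}=1$. Since we count bit operations, the levels and covariates are taken to be rational.

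A rule is a map $g:\bbR^d\to\{0,\ldots,K\}$, where $g(\bx)=j$ predicts that $p(\bx)$ lies between $\pi_j$ and $\pi_{j+1}$. Its risk is $R(g)=\bbE\,\ell_{\bpi}(g(\bX),Y)$, where
\begin{align*}
\ell_{\bpi}(j,y)=\frac2K\sum_{k=1}^K\Big[(1-\pi_k)\,y\,\I\{j<k\}+\pi_k(1-y)\,\I\{j\ge k\}\Big].
\end{align*}
For $\bpi=\{1/2\}$ this is the misclassification error. Define
\begin{align*}
H(t)=\frac2K\sum_{k=1}^K\min\{t(1-\pi_k),\ \pi_k(1-t)\},\qquad
G(t)=\frac2K\sum_{k=1}^K(t-\pi_k)_+ .
\end{align*}
The concave function $H$ is the smallest conditional risk at a point where $p(\bx)=t$. The function $G$ is convex with slopes in $[0,2]$, and $G+H$ is linear. The excess risk of a rule is
\begin{align}
\Delta R(g)=R(g)-\bbE H(p(\bX))
=\bbE\Big\{G(p(\bX))-\frac2K\sum_{k=1}^{g(\bX)}\big(p(\bX)-\pi_k\big)\Big\}. \label{eq:excess}
\end{align}
The best constant rule has risk $H(\bbE Y)$. Thus, excess risk arbitrarily close to $H_{\max}=\max_tH(t)$ can be guaranteed without looking at the covariates.

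\subsection{Linear Boundaries}

A \emph{sharing pattern} is an equivalence relation $\sim$ on $\{1,\ldots,K\}$, where $k\sim l$ means that boundaries $k$ and $l$ use the same margin function. A \emph{$\sim$-linear rule} has the form
\begin{align}
g(\bx)=\#\{k:f_k(\bx)>0\},\qquad f_k(\bx)=\ip{\bw_k}{\bx}-\delta_k,\qquad \bw_k=\bw_l\ \text{ if }k\sim l. \label{eq:rule}
\end{align}
With a single equivalence class, these are the linear rules of \cite{Kimes2014}. With $K$ classes, each boundary has its own direction.

Our model, $\calP_d(\bpi,\sim)$, consists of the distributions whose true boundaries have this form. Formally, there exist vectors $\bw_k\in\bbR^d$, equal within each class, and upper half-lines $A_k\subseteq\bbR$ such that almost surely, for every $k$,
\begin{align}
p(\bX)\ge\pi_k\ \text{ if }\ip{\bw_k}{\bX}\in A_k,\qquad
p(\bX)\le\pi_k\ \text{ otherwise}. \label{eq:model}
\end{align}
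A half-line may be open, closed, empty or all of $\bbR$. We impose no norm bound, moment condition or margin condition. Between two boundaries, $p$ may depend on all of the covariates in an arbitrary way. For $K=1$, (\ref{eq:model}) is essentially the binary response model of \cite{Manski1985}.

By standard VC theory \cite{Devroye1996}, minimizing the sum of the $K$ weighted empirical errors of $f_1,\ldots,f_K$ gives expected excess risk $O(\sqrt{d/n})$ over this model, for every $\bpi$ and $\sim$. Any obstacle to a small excess risk is therefore computational.

\subsection{Computational Threshold}
\label{framework:threshold}

For indices $0\le j<k<l\le K+1$, let
\begin{align*}
J(j,k,l)=H(\pi_k)-\frac{(\pi_l-\pi_k)H(\pi_j)+(\pi_k-\pi_j)H(\pi_l)}{\pi_l-\pi_j}.
\end{align*}
This is the excess risk of the best constant rule when $p(\bX)$ has mean $\pi_k$ and takes only the values $\pi_j$ and $\pi_l$. We call the triple $(j,k,l)$ \emph{linked} if there exist $\alpha\sim\beta$ with
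\begin{align*}
j<\alpha<k<\beta<l,
\end{align*}
and \emph{unlinked} otherwise. The \emph{computational threshold} is
\begin{align}
\Gamma(\bpi,\sim)=\max\big\{J(j,k,l):\ (j,k,l)\text{ is unlinked}\big\}. \label{eq:gamma}
\end{align}
Note that $0<\Gamma\le H_{\max}$.

To see where (\ref{eq:gamma}) comes from, suppose that $p$ varies over $[\pi_j,\pi_l]$ with mean near $\pi_k$. Ordinarily, this variation makes the label correlated with a margin function. The correlation can be masked by rare observations at which the margin function is very large in absolute value, but $p$ is close to its mean. Now suppose that one margin function describes a boundary on each side of the mean. Large values of either sign then force $p$ away from its mean, and in the direction which increases the correlation. Our results show that this is the only protection: variation over an unlinked triple can be hidden from every efficient method, and any costlier variation can be found.

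\section{Computational Algorithm}
\label{computation}

The algorithm maintains a vector $q=(q_1,\ldots,q_n)$ of working probabilities for the training observations. It alternates between testing $q$ against the labels and searching for a linear rule which agrees with $q$. Given an accuracy $\epsilon\in(0,1)$, define $\tau$ and $\kappa>0$ by
\begin{align}
\frac1\tau=\Big\lceil\max\Big\{\frac{20}{\epsilon},\ \frac{3}{\min_{0\le k\le K}(\pi_{k+1}-\pi_k)}\Big\}\Big\rceil,
\qquad \kappa^2=\frac{\tau^5}{600(d+1)}. \label{eq:params}
\end{align}
We also use a bound $B$ on the coefficients needed to describe the true boundaries on the sample. It is computed from the covariates alone, and $\log B$ is polynomial in their encoding length (Lemma~\ref{lem:feasible}). The norm of an affine function means the Euclidean norm of its $d+1$ coefficients.

\subsection{Weighted Tests}

Since extreme observations can mask a correlation, we first reduce their influence. The following is a polynomial-time version of the leverage score reweighting of \cite{Cohen2015}. It plays the role of outlier removal in \cite{Blum1998}, and of the Forster transform in \cite{DKT2021}.

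\begin{proposition}\label{prop:weights}
For every $S\subseteq\{1,\ldots,n\}$, weights $a_i\in(0,1]$, $i\in S$, with the following properties can be computed from the covariates in deterministic polynomial time.
\begin{enumerate}
\item[(W1)] Fewer than $\tau^3n$ of the weights differ from $1$.
\item[(W2)] If $f$ is affine with norm at most $4B$, and $h=(a_if(\bx_i))_{i\in S}$ satisfies $\|h\|_2\ge1$, then $8\kappa\sqrt n\,\|h\|_\infty<\tau\|h\|_2$.
\end{enumerate}
\end{proposition}

We regard vectors indexed by $S$ as elements of $\bbR^n$ which vanish outside $S$. Let $W_S$ be the span of the indicator of $S$, the vectors $(a_if(\bx_i))_{i\in S}$ with $f$ affine, and the vectors $(a_i^2f(\bx_i))_{i\in S}$ with $f$ a polynomial of degree at most two. Its dimension is at most $D=(d+2)^2$. Let $\Pi_S$ denote orthogonal projection onto $W_S$, and write $y=(y_1,\ldots,y_n)$. We say that $S$ \emph{passes} if
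\begin{align*}
\|\Pi_S(y-q)\|_2^2\le9\kappa^2n .
\end{align*}
To \emph{update on $S$} is to replace $q$ by $q+\Pi_S(y-q)$, and then move each coordinate to the nearest point of $\{0,\frac1n,\ldots,1\}$, breaking ties upward. Corrections of this kind, with squared error as a measure of progress, are familiar from multicalibration \cite{Hebert2018}.

\subsection{Fitting the Boundaries}

Let $\theta$ collect the parameters of (\ref{eq:rule}), namely one direction for each class and the $K$ intercepts. We start from $q=0$ and carry out the steps below. \emph{Whenever a tested set fails, we update on that set and return to Step~1.}

\begin{enumerate}
\item Divide $[0,1]$ into $1/\tau$ intervals of length $\tau$, and group the observations into \emph{cells} by the interval containing $q_i$. Test each cell with at least $\tau^2n$ members.

\item Run the ellipsoid method afresh on the ball $\|\theta\|_2\le B$. At a query point $\theta$, with functions $f_k$, form the sets
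\begin{align*}
V_k^+=\{i:q_i\ge\pi_k+\tau,\ f_k(\bx_i)\le0\},\qquad
V_k^-=\{i:q_i\le\pi_k-\tau,\ f_k(\bx_i)>0\}.
\end{align*}
If all of them have fewer than $\tau^2n$ members, go to Step~3. Otherwise, test one set $V=V_k^\pm$ with at least $\tau^2n$ members. If it passes, use its weights to form the cut
\begin{align}
\Big\{\theta':\ \sum_{i\in V}a_i(q_i-\pi_k)\big(f_k'(\bx_i)-f_k(\bx_i)\big)\ge0\Big\}, \label{eq:cut}
\end{align}
where $f_k'$ is the $k$-th function of $\theta'$, and continue to the next query.

\item Test the $K$ sets $\{i:f_k(\bx_i)>0\}$. If all pass, return the rule (\ref{eq:rule}) given by $\theta$.
\end{enumerate}

Cutting planes were used for a single noisy boundary in \cite{Cohen1997,Chen2020}, and the latter also obtains cuts from disagreements with an auxiliary predictor. Here the predictor is $q$. The quadratic terms in $W_S$ are what make its cuts valid, although $p$ may be arbitrarily close to $\pi_k$ far from the $k$-th boundary.

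\section{Statistical and Computational Properties}
\label{statprops}

We next state our two main results. Together, they show that $\Gamma(\bpi,\sim)$ is the infimum of the excess risks which can be guaranteed over our model in polynomial time.

\subsection{Excess Risk Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $d$, $\bpi$, $\sim$ and $\epsilon,\zeta\in(0,1)$. Suppose that the distribution belongs to $\calP_d(\bpi,\sim)$, and that
\begin{align*}
n\ge C\,d^4\,\tau^{-10}\log\frac{d}{\tau\zeta}.
\end{align*}
Then, with probability at least $1-\zeta$, the algorithm of Section~\ref{computation} stops in time polynomial in the encoding length of the sample and of $\bpi$, and returns a $\sim$-linear rule $\hat g$ with
\begin{align*}
\Delta R(\hat g)\le\Gamma(\bpi,\sim)+\epsilon .
\end{align*}
If the algorithm is run with any refinement $\sim'$ of $\sim$, it returns a $\sim'$-linear rule satisfying the same bound.
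\end{theorem}

The sample size does not depend on the scale or the precision of the covariates. By the last statement, the sharing pattern need not be known. Running the algorithm with $K$ separate directions attains the threshold of whichever pattern the distribution satisfies.

\subsection{Matching Lower Bound}
\label{statprops:lower}

Our lower bound rests on the continuous learning with errors (CLWE) problem. In dimension $\nu$, let $\gamma=2\sqrt\nu$, and let $\bs$ be a uniformly random unit vector. One observes independent pairs $(\bx,\omega)$ with $\bx\sim N(0,I_\nu)$. In the \emph{planted} case,
\begin{align*}
\omega=\gamma\ip{\bs}{\bx}+\xi\pmod 1,
\end{align*}
with independent noise $\xi\sim N(0,\nu^{-2})$. In the \emph{null} case, $\omega$ is uniform on $[0,1)$ and independent of $\bx$.

\begin{assumption}\label{ass:clwe}
No algorithm running in time $\exp(O(\sqrt\nu\log\nu))$ distinguishes the planted case from the null case with advantage $1/2$ for all large $\nu$.
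\end{assumption}

Bruna, Regev, Song and Tang \cite{Bruna2021} gave a quantum reduction to this problem from the approximation of worst-case lattice problems within polynomial factors. The best known algorithms for those problems take time exponential in $\nu$. Assumption~\ref{ass:clwe} is weaker than the subexponential hardness of CLWE used, for example, in \cite{Tiegel2023}.

\begin{theorem}\label{thm:lower}
Fix $\bpi$, $\sim$ and $\epsilon>0$. Under Assumption~\ref{ass:clwe}, there is no algorithm with the following property. For all $d$ and $b$, and every distribution in $\calP_d(\bpi,\sim)$ whose covariates have $b$-bit coordinates, it uses a number of observations and an amount of time polynomial in $d$ and $b$, and with probability at least $2/3$ returns a rule $\hat g$ with
\begin{align*}
\Delta R(\hat g)\le\Gamma(\bpi,\sim)-\epsilon .
\end{align*}
Here $\hat g$ may be any rule, possibly randomized, which can be evaluated in polynomial time.
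\end{theorem}

The proof hides a rapid oscillation of $p$ along the direction $\bs$. The oscillation is damped in the tails by randomizing its frequency, and polynomial boundaries are made linear by using monomials as covariates. Both devices come from lower bounds for Massart noise \cite{DK2022,Nasser2022,DKMR2022}. The new difficulty is that several level sets of $p$ must be level sets of the \emph{same} polynomial. Ordinary polynomial approximation is not accurate enough, since a learner whose sample size is polynomial in the number of monomials could detect the error. The next result matches the level sets exactly, with a degree of the same order as is needed for approximation.

\begin{proposition}\label{prop:levels}
Let $c_1,\ldots,c_N\in(0,1)$, $\eta\in(0,1)$ and $A\ge1$. Let $F$ be an entire function with $F(\bbR)\subseteq[0,1]$ and $|F(z)|\le e^A$ for $|z|\le7$. Suppose that $F(x)\le\min_jc_j-\eta$ for all real $x$ with $|x|\ge1$. Then there is a real polynomial $P$ of degree at most $C(N,\eta)A$ such that
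\begin{align*}
\sign(P(x)-c_j)=\sign(F(x)-c_j)\qquad\text{for all }x\in\bbR\text{ and }j=1,\ldots,N.
\end{align*}
\end{proposition}

Applied to $1-F$, the proposition also covers levels which all lie below the tails of $F$. It does not cover levels on both sides. This restriction is the source of the unlinked triples in the lower bound.

\section{Examples}
\label{examples}

We first consider the setting of \cite{Kimes2014}, in which all boundaries share one margin function.

\begin{corollary}\label{cor:single}
If $\sim$ has a single class, then
\begin{align*}
\Gamma=\max_{1\le k\le K}\max\big\{J(k-1,k,K+1),\ J(0,k,k+1)\big\}\le2\max_{0\le k\le K}(\pi_{k+1}-\pi_k).
\end{align*}
If $K\le2$, then $\Gamma=H_{\max}$.
\end{corollary}

Hard, weighted and rejection-option classification all have $K\le2$. For these three problems, linearity of the Bayes boundaries by itself gives an efficient method no better guarantee than that of a constant rule. Three boundaries are the fewest which can help. For $\bpi=\{\frac14,\frac12,\frac34\}$, the levels used in the Alzheimer's disease application of \cite{Kimes2014}, we have $\Gamma=1/4$ and $H_{\max}=1/3$.

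We next compare sharing patterns when the levels are equally spaced.

\begin{corollary}\label{cor:equal}
Let $\pi_k=k/(K+1)$.
\begin{enumerate}
\item[(a)] With one margin function, $\Gamma=1/(K+1)$.
\item[(b)] With $r\le K$ margin functions used in rotation, so that $k\sim l$ if and only if $k\equiv l\pmod r$,
\begin{align*}
\Gamma=\frac{\max\{K,\ \lfloor(r+1)^2/4\rfloor\}}{K(K+1)}.
\end{align*}
\item[(c)] With one margin function for $k\le\lceil K/2\rceil$ and another for the remaining boundaries, or with any refinement of this pattern, $\Gamma=H_{\max}>1/4$.
\end{enumerate}
\end{corollary}

By (a), the threshold falls from $1/2$ to $0$ as we move from hard to soft classification. By (b), as many as $2\sqrt K-1$ directions can be allowed at no cost. By (c), two directions can remove the entire benefit, however large $K$ is. The difficulty is therefore determined by the arrangement of the margin functions, and not by their number alone.

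\section{Discussion}
\label{discussion}

The spectrum of problems in \cite{Kimes2014} was motivated by the prospect of modeling only the boundaries of interest. In this paper, we have found the exact computational price of doing so with linear boundaries. The price is positive for every finite $K$, although it is invisible to a purely statistical analysis. It also gives a reason for modeling several boundaries by a common margin function which is unrelated to the number of parameters: two parallel boundaries prevent variation across both of them from being hidden.

The results have several limitations. The lower bound is conditional on Assumption~\ref{ass:clwe}. It concerns the worst case, and does not preclude smaller excess risk for well-behaved covariates. The sample size in Theorem~\ref{thm:upper} is a large polynomial, which we have not tried to optimize, and we do not propose the algorithm as a practical replacement for surrogate methods. It would be of interest to know whether a simple iterative method attains the same threshold.

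\clearpage
\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Proposition~\ref{prop:weights}}

Let $\bz_i=(\bx_i,1)$ and $\lambda=4(d+1)/(\tau^3n)$. For given weights, define
\begin{align*}
\Sigma=(4B)^{-2}I+\sum_{i\in S}a_i^2\bz_i\bz_i^T,\qquad
\lambda_i=a_i^2\,\bz_i^T\Sigma^{-1}\bz_i .
\end{align*}
Start with all weights equal to $1$. While some $\lambda_i$ exceeds $\lambda$, halve the weight of the first such index. Since $\lambda_i\le(4Ba_i\|\bz_i\|_2)^2$, each weight is halved only polynomially many times, and the procedure runs in polynomial time.

Halving $a_i$ decreases $\Sigma$ in the semidefinite order. It therefore divides $\lambda_i$ by at most $4$, and does not decrease any other $\lambda_j$. Thus, every index whose weight has been halved satisfies $\lambda_i>\lambda/4$ at all later times. Since $\sum_i\lambda_i\le d+1$, there are fewer than $4(d+1)/\lambda=\tau^3n$ such indices. This is (W1).

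Let $f(\bx_i)=\ip{v}{\bz_i}$ with $\|v\|_2\le4B$. At termination, the Cauchy--Schwarz inequality gives
\begin{align*}
h_i^2\le\lambda_i\,v^T\Sigma v\le\lambda(1+\|h\|_2^2).
\end{align*}
If $\|h\|_2\ge1$, the right side is at most $2\lambda\|h\|_2^2=\tau^2\|h\|_2^2/(75\kappa^2n)$, which implies (W2). \qed

\section{Proof of Theorem~\ref{thm:upper}}

Write $\Gamma=\Gamma(\bpi,\sim)$, $p_i=p(\bx_i)$ and $p=(p_1,\ldots,p_n)$. Let the algorithm be run with a refinement $\sim'$ of $\sim$, possibly $\sim$ itself. We first describe the true boundaries on the sample and control the label noise. We then show that the cuts are valid, and that passing cells have small excess risk. Finally, we combine these facts.

Let $\sigma_{ik}=+1$ if $\ip{\bw_k}{\bx_i}\in A_k$ in (\ref{eq:model}), and $\sigma_{ik}=-1$ otherwise. Almost surely,
\begin{align}
\sigma_{ik}(p_i-\pi_k)\ge0\qquad\text{for all }i,k. \label{eq:signs}
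\end{align}
Let $\Theta(\sim)$ be the convex set of parameters $\theta$ of $\sim$-linear rules such that $\|\theta\|_2\le B$ and
\begin{align}
\sigma_{ik}f_k(\bx_i)\ge1\ \text{ for all }i,k,\qquad
\delta_\beta-\delta_\alpha\ge1\ \text{ for all }\alpha<\beta\text{ with }\alpha\sim\beta. \label{eq:feasible}
\end{align}
Define $\Theta(\sim')$ in the same way, with the same signs $\sigma_{ik}$.

\begin{lemma}\label{lem:feasible}
There is an integer $B\ge2$, determined by $K$ and the encoding length of the covariates, and with $\log B$ polynomial in these, such that $\Theta(\sim)$ and $\Theta(\sim')$ each contain a ball of radius $1/B$.
\end{lemma}

\begin{proof}
By (\ref{eq:signs}), $\sigma_{i\beta}=+1$ implies $\sigma_{i\alpha}=+1$ for $\alpha<\beta$. Within one class, the sets $\{i:\sigma_{ik}=+1\}$ are therefore nested, and each is obtained by thresholding the same linear score. We may choose the thresholds to be finite, strictly increasing in $k$, and different from all sample values of the score. After rescaling, (\ref{eq:feasible}) holds with $2$ in place of $1$. The same parameters serve for $\sim'$.

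A feasible rational system of linear inequalities has a solution whose encoding length is bounded by a fixed polynomial in that of the system \cite[Chapter~10]{Schrijver1986}. Take $B$ to exceed the resulting norm bound by at least $1$, and to be at least $2$ and $\max_i\|(\bx_i,1)\|_2$. Moving the solution by at most $1/B$ changes each left side in (\ref{eq:feasible}) by at most $1$.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability at least $1-\zeta/2$, the algorithm makes at most $1/(2\kappa^2)$ updates, and whenever a tested set $S$ passes,
\begin{align}
|\ip{p-q}{h}|\le4\kappa\sqrt n\,\|h\|_2\qquad\text{for all }h\in W_S. \label{eq:pass}
\end{align}
\end{lemma}

\begin{proof}
Condition on the covariates, so that each $W_S$ is a fixed subspace. We count the sets which the algorithm could test. Given $q$, call $S$ \emph{eligible} if it consists of the indices with $q_i$ in some interval and $\bx_i$ in some halfspace, where the empty set and $\bbR^d$ count as halfspaces. Every tested set is eligible. By Sauer's lemma, there are at most $(n+1)^{d+3}\le(n+1)^D$ eligible sets.

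Let $\mathcal Q_0=\{0\}$. Let $\mathcal Q_{t+1}$ consist of the roundings of $q+v$, where $q\in\mathcal Q_t$, $S$ is eligible for $q$, and $v\in W_S$. These sets increase with $t$ and do not depend on the labels. After $t$ updates, the working vector lies in $\mathcal Q_t$.

For fixed $q$ and $S$, the rounding of $q+v$ is determined by which of the $n^2$ inequalities $q_i+v_i\ge(j-\frac12)/n$, $1\le i,j\le n$, hold. As $v$ ranges over a space of dimension at most $D$, there are at most $(n^2+1)^D$ possibilities. Hence $|\mathcal Q_t|\le(n+1)^{3Dt}$. With $T=\lfloor1/(2\kappa^2)\rfloor+1$, at most $(n+1)^{3D(T+1)}$ sets are eligible for some member of $\mathcal Q_T$.

The coordinates of $y-p$ are independent and centered, and each lies in an interval of length $1$. Hoeffding's inequality, applied on a $\frac12$-net of the unit sphere of $W_S$, gives
\begin{align*}
\bbP\big\{\|\Pi_S(y-p)\|_2>\kappa\sqrt n\big\}\le5^D e^{-\kappa^2n/2}.
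\end{align*}
Since $DT/\kappa^2=O(d^4\tau^{-10})$, the assumed sample size permits a union bound. Thus, with probability at least $1-\zeta/2$, we have $\|\Pi_S(y-p)\|_2\le\kappa\sqrt n$ for all of the sets counted above.

On this event, consider a test made after at most $T$ updates. If $S$ passes, then $\|\Pi_S(p-q)\|_2\le4\kappa\sqrt n$, which is (\ref{eq:pass}). If it fails, then $\|\Pi_S(p-q)\|_2>2\kappa\sqrt n$, and
\begin{align*}
\|q+\Pi_S(y-q)-p\|_2^2
&=\|q-p\|_2^2-\|\Pi_S(p-q)\|_2^2+\|\Pi_S(y-p)\|_2^2\\
&\le\|q-p\|_2^2-3\kappa^2n .
\end{align*}
Truncating to $[0,1]$ does not increase the distance to $p$. Rounding then increases the squared distance by at most $1\le\kappa^2n$. Each update therefore lowers $\|q-p\|_2^2$ by at least $2\kappa^2n$. This quantity is initially at most $n$, so a $T$-th update cannot occur.
\end{proof}

For the remainder of the proof, we work on the event of Lemma~\ref{lem:noise}.

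\begin{lemma}\label{lem:cut}
Every cut (\ref{eq:cut}) is satisfied strictly by every $\theta'\in\Theta(\sim')$.
\end{lemma}

\begin{proof}
Let $V=V_k^\pm$ be the set used for the cut. By its definition, $(q_i-\pi_k)f_k(\bx_i)\le0$ for $i\in V$. It therefore suffices to show that $\sum_{i\in V}(q_i-\pi_k)h_i>0$, where $h_i=a_if_k'(\bx_i)$.

By (W1), some index in $V$ has weight $1$. Hence $\|h\|_2\ge1$ by (\ref{eq:feasible}), and (W2) applies. By (\ref{eq:signs}) and (\ref{eq:feasible}), $(p_i-\pi_k)h_i\ge0$. Applying (\ref{eq:pass}) to $h$,
\begin{align*}
\sum_{i\in V}(q_i-\pi_k)h_i\ge\sum_{i\in V}|p_i-\pi_k|\,|h_i|-4\kappa\sqrt n\,\|h\|_2 .
\end{align*}
The vector $(h_i^2)_{i\in V}$ also belongs to $W_V$, and its norm is at most $\|h\|_\infty\|h\|_2$. On $V$, the numbers $q_i-\pi_k$ have a common sign and absolute value at least $\tau$. Applying (\ref{eq:pass}) again,
\begin{align*}
\|h\|_\infty\sum_{i\in V}|p_i-\pi_k|\,|h_i|
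\ge\Big|\sum_{i\in V}(p_i-\pi_k)h_i^2\Big|
\ge\tau\|h\|_2^2-4\kappa\sqrt n\,\|h\|_\infty\|h\|_2 .
\end{align*}
Combining the two inequalities and using (W2),
\[
\sum_{i\in V}(q_i-\pi_k)h_i\ge\|h\|_2\Big(\frac{\tau\|h\|_2}{\|h\|_\infty}-8\kappa\sqrt n\Big)>0. \qedhere
\]
\end{proof}

We use the following property of the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS1988}. Suppose that a closed convex set lies in the ball of radius $B$ and contains a ball of radius $1/B$. Then the method can receive only polynomially many cuts through its query points which retain this set, and its queries have polynomial encoding length. The polynomials are in the dimension and $\log B$. By Lemmas~\ref{lem:feasible} and~\ref{lem:cut}, each run of Step~2 therefore ends in polynomial time, either with an update or by moving to Step~3. Tests and updates are exact rational computations of polynomial size. By Lemma~\ref{lem:noise}, the algorithm stops in polynomial time.

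The next lemma is where the threshold (\ref{eq:gamma}) enters.

\begin{lemma}\label{lem:cell}
If a cell $S$ with $|S|\ge\tau^2n$ passes, then
\begin{align*}
\frac1{|S|}\sum_{i\in S}\big(G(p_i)-G(q_i)\big)\le\Gamma+11\tau .
\end{align*}
\end{lemma}

\begin{proof}
Let $m$ be the left endpoint of the interval defining $S$, so that $m\le q_i\le m+\tau$ on $S$. Put $e_i=p_i-q_i$. Call $k\in\{1,\ldots,K\}$ \emph{low} if $\pi_k\le m-\tau$, and \emph{high} if $\pi_k\ge m+2\tau$. By (\ref{eq:params}), at most one index is neither.

\medskip\noindent\emph{A chain of chords.}
Call $(\alpha,\beta)$ a \emph{spanning pair} if $\alpha$ is low, $\beta$ is high and $\alpha\sim\beta$. Consider the spanning pairs for which the interval $[\alpha,\beta]$ is minimal under inclusion. They can be listed as $(\alpha_c,\beta_c)$, $c=1,\ldots,M$, with both coordinates strictly increasing in $c$. We allow $M=0$. Set $\alpha_0=0$ and $\beta_{M+1}=K+1$. For $0\le c\le M$,
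\begin{align}
\text{no spanning pair satisfies }\alpha_c<\alpha<\beta<\beta_{c+1}. \label{eq:nopair}
\end{align}
Indeed, such a pair would contain a minimal one whose index is greater than $c$ and less than $c+1$.

For $0\le c\le M$, let $\chi_c$ be the affine function which agrees with $G$ at the endpoints of $I_c=[\pi_{\alpha_c},\pi_{\beta_{c+1}}]$, and let $s_c$ be its slope. Each $I_c$ contains $m$. By convexity, $G\le\chi_c$ on $I_c$, and $0\le s_0\le\dots\le s_M\le2$. We claim that
\begin{align}
\chi_c(m)-G(m)\le\Gamma+4\tau . \label{eq:chord}
\end{align}
The function $\chi_c-G$ is $2$-Lipschitz. Since $G+H$ is linear, its value at $\pi_k$ is $J(\alpha_c,k,\beta_{c+1})$ whenever $\alpha_c<k<\beta_{c+1}$.

Suppose first that some $k$ is neither low nor high. All smaller indices are low and all larger ones are high, so $(\alpha_c,k,\beta_{c+1})$ is unlinked by (\ref{eq:nopair}). As $|m-\pi_k|\le2\tau$, (\ref{eq:chord}) follows. Otherwise, there is $k\in\{0,\ldots,K\}$ such that the indices up to $k$ are low and the rest are high. By (\ref{eq:nopair}), each of $k$ and $k+1$ either equals one of $\alpha_c,\beta_{c+1}$, or forms an unlinked triple with them. Hence $\chi_c-G\le\Gamma$ at both $\pi_k$ and $\pi_{k+1}$. The function is affine between these points, and $m$ lies between them. This proves (\ref{eq:chord}).

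\medskip\noindent\emph{An affine function built from the true boundaries.}
Fix a parameter in $\Theta(\sim)$, with directions $\bw_k$ and intercepts $\delta_k$. For $c=1,\ldots,M$, let
\begin{align*}
t_c(\bx)=\frac{\ip{\bw_{\alpha_c}}{\bx}-\delta_{\alpha_c}}{\delta_{\beta_c}-\delta_{\alpha_c}},
\end{align*}
and let $\bar t_c$ be its truncation to $[0,1]$. Then $t_c(\bx_i)<0$ if and only if $\sigma_{i\alpha_c}=-1$. Because $\bw_{\alpha_c}=\bw_{\beta_c}$, we also have $t_c(\bx_i)>1$ if and only if $\sigma_{i\beta_c}=+1$. Define
\begin{align*}
Z(\bx)=s_0+\sum_{c=1}^M(s_c-s_{c-1})\,t_c(\bx),\qquad
\rho_i=s_0+\sum_{c=1}^M(s_c-s_{c-1})\,\bar t_c(\bx_i).
\end{align*}
The function $Z$ is affine with norm at most $2+2B\le4B$, and $0\le\rho_i\le2$.

For each $i\in S$, there is an index $c$ such that $p_i\in I_c$ and $s_c(p_i-m)\le\rho_i(p_i-m)$. To see this, suppose that $p_i\ge m$, and take the largest $c$ with $\pi_{\beta_c}<p_i$, or $c=0$ if there is none. Then $p_i\in I_c$. By (\ref{eq:signs}), $\bar t_{c'}(\bx_i)=1$ for $1\le c'\le c$, so $\rho_i\ge s_c$. If instead $p_i<m$, take the largest $c\ge0$ with $\pi_{\alpha_c}\le p_i$. Again $p_i\in I_c$. Now $\bar t_{c'}(\bx_i)=0$ for $c'>c$, so $\rho_i\le s_c$.

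For this $c$, we have $G(p_i)\le\chi_c(m)+s_c(p_i-m)$. Using (\ref{eq:chord}) and $G(q_i)\ge G(m)$,
\begin{align}
G(p_i)-G(q_i)\le\Gamma+4\tau+\rho_i(p_i-m)\le\Gamma+6\tau+\rho_ie_i . \label{eq:pointwise}
\end{align}
It remains to show that $\sum_{i\in S}\rho_ie_i\le5\tau|S|$.

\medskip\noindent\emph{Removing the truncation.}
If $t_c(\bx_i)>1$, then $p_i\ge\pi_{\beta_c}\ge m+2\tau$, so $e_i\ge\tau$. If $t_c(\bx_i)<0$, then $p_i\le\pi_{\alpha_c}\le m-\tau$, so $e_i\le-\tau$. Summing over $c$ with the nonnegative coefficients $s_c-s_{c-1}$ gives $e_i(Z(\bx_i)-\rho_i)\ge\tau|Z(\bx_i)-\rho_i|$. Therefore,
\begin{align}
e_iZ(\bx_i)-\tau|Z(\bx_i)|\ge\rho_ie_i-2\tau . \label{eq:slack}
\end{align}
Suppose that $\sum_{i\in S}\rho_ie_i>5\tau|S|$, and let $h=(a_iZ(\bx_i))_{i\in S}\in W_S$. Multiply (\ref{eq:slack}) by $a_i$ and sum over $S$. Fewer than $\tau^3n\le\tau|S|$ weights differ from $1$, and $|\rho_ie_i|\le2$, so
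\begin{align*}
\ip{p-q}{h}-\tau\|h\|_1\ge5\tau|S|-2\tau|S|-2\tau|S|=\tau|S| .
\end{align*}
By the Cauchy--Schwarz inequality, $\|h\|_2\ge\tau\sqrt{|S|}\ge\tau^2\sqrt n\ge1$. Thus (W2) applies, and
\begin{align*}
\ip{p-q}{h}\ge\tau\|h\|_1\ge\frac{\tau\|h\|_2^2}{\|h\|_\infty}>8\kappa\sqrt n\,\|h\|_2 .
\end{align*}
This contradicts (\ref{eq:pass}). Averaging (\ref{eq:pointwise}) over $S$ completes the proof.
\end{proof}

We now bound the excess risk. Let $q$ and $f_1,\ldots,f_K$ take their values at termination, and define
\begin{align*}
E(\bx)=G(p(\bx))-\frac2K\sum_{k=1}^K\big(p(\bx)-\pi_k\big)\,\I\{f_k(\bx)>0\}.
\end{align*}
Among sets of $\hat g(\bx)$ indices, the sum of the levels is smallest for $\{1,\ldots,\hat g(\bx)\}$. Hence $\Delta R(\hat g)\le\bbE\,E(\bX)$ by (\ref{eq:excess}), where the expectation is over a new observation. Writing $\I_{ik}=\I\{f_k(\bx_i)>0\}$,
\begin{align*}
\frac1n\sum_iE(\bx_i)
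&=\frac1n\sum_i\big(G(p_i)-G(q_i)\big)
+\frac2{Kn}\sum_{k,i}\big[(q_i-\pi_k)_+-(q_i-\pi_k)\I_{ik}\big]\\
&\qquad+\frac2{Kn}\sum_{k,i}(q_i-p_i)\I_{ik}.
\end{align*}
We bound the three terms in turn. The untested cells contain at most $\tau n$ observations in total, and $0\le G\le2$. By Lemma~\ref{lem:cell}, the first term is thus at most $\Gamma+13\tau$. In the second term, each bracket is at most $1$, and is at most $\tau$ unless $i\in V_k^+\cup V_k^-$. This term is therefore at most $2(\tau+2\tau^2)\le3\tau$. By Step~3 and (\ref{eq:pass}) applied to indicators, the third term is at most $8\kappa\le\tau$. The sample mean of $E$ is thus at most $\Gamma+17\tau$.

Finally, $E$ is $2/K$ times a sum of $K$ functions of the form
\begin{align*}
(p(\bx)-\pi_k)_+-(p(\bx)-\pi_k)\,\I\{f(\bx)>0\},\qquad f\text{ affine}.
\end{align*}
These functions take values in $[0,1]$, and have at most $K(n+1)^{d+1}$ distinct restrictions to any $n$ points. Since $K\le1/\tau$, the Vapnik--Chervonenkis symmetrization bound shows that, with probability at least $1-\zeta/2$, all of their sample means are within $\tau$ of their expectations. We conclude that $\Delta R(\hat g)\le\Gamma+19\tau\le\Gamma+\epsilon$ with probability at least $1-\zeta$. \qed

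\section{Proof of Proposition~\ref{prop:levels}}

In this proof, $C$ denotes constants which depend only on $N$ and $\eta$. Let $\Phi=\prod_{j=1}^N(F-c_j)$. On the real line every factor has absolute value at most $1$, so $|\Phi|\le|F-c_j|$ there for each $j$. It therefore suffices to find $P$ such that
\begin{align}
|P-F|\le\tfrac12|\Phi|\ \text{ on }[-1,1],\qquad P<\min_jc_j\ \text{ on }\bbR\setminus[-1,1]. \label{eq:goal}
\end{align}

\medskip\noindent\emph{The zeros of $\Phi$.}
We have $|\Phi(1)|\ge\eta^N$, and $|\Phi|\le e^{CA}$ for $|z|\le7$. By Jensen's formula on the disc of radius $6$ about $1$, $\Phi$ has at most $CA$ zeros in the disc of radius $3$ about $1$. Let $W$ be the monic polynomial whose zeros are those of $\Phi$ in $|z|\le2$, with multiplicity. It has real coefficients and degree at most $CA$. Moreover, $|W|\ge1$ for $|z|\ge3$, and $|W|\le e^{CA}$ for $|z|\le7$.

The function $\Psi=\Phi/W$ is entire and has no zeros in $|z|\le2$. By the maximum principle, $|\Psi|\le e^{C_1A}$ for $|z|\le7$, with $C_1=C_1(N,\eta)$. Thus $v=C_1A-\log|\Psi|$ is nonnegative and harmonic in $|z|<2$, and $v(1)\le CA$. Harnack's inequality gives $v(z)\le9v(1)$ for $|z|\le1$. Hence
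\begin{align}
|W|\le e^{CA}|\Phi|\qquad\text{on }[-1,1]. \label{eq:harnack}
\end{align}

\medskip\noindent\emph{Approximation with interpolation at the zeros.}
For $|z|<7$, define
\begin{align*}
F_1(z)=\frac1{2\pi\mathrm i}\oint_{|t|=7}\frac{F(t)}{W(t)(t-z)}\,dt .
\end{align*}
This function is analytic and real on the real axis, and $|F_1|\le7e^A$ for $|z|\le6$. By Cauchy's formula,
\begin{align*}
P_0(z):=F(z)-W(z)F_1(z)=\frac1{2\pi\mathrm i}\oint_{|t|=7}\frac{F(t)}{W(t)}\cdot\frac{W(t)-W(z)}{t-z}\,dt
\end{align*}
is a real polynomial of degree at most $\deg W$. Let $T_M$ be the Taylor polynomial of $F_1$ at $0$ of degree $M$, and put $P_1=P_0+WT_M$. By Cauchy's estimates,
\begin{align*}
|P_1-F|=|W|\,|T_M-F_1|\le7e^A2^{-M}|W|\qquad\text{on }[-3,3].
\end{align*}
By (\ref{eq:harnack}) and the upper bound on $|W|$, we can choose $M\le CA$ so that $|P_1-F|\le|\Phi|/4$ on $[-1,1]$ and $|P_1-F|\le\eta/2$ on $[-3,3]$. The degree of $P_1$ is at most $N_1=M+\deg W\le CA$.

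\medskip\noindent\emph{The tails.}
Let
\begin{align*}
P(x)=P_1(x)-W(x)^2(x/2)^{2M'} .
\end{align*}
By (\ref{eq:harnack}), we can choose $M'\le CA$ so that the subtracted term is at most $|\Phi|/4$ on $[-1,1]$, and also $2M'\ge5(N_1+1)$. The first part of (\ref{eq:goal}) then holds. For $1\le|x|\le3$, we have $P\le P_1\le F+\eta/2<\min_jc_j$. For $|x|\ge3$, we use $|P_1|\le2$ on $[-1,1]$, the extremal property of Chebyshev polynomials, and the inequality $2|x|\le(|x|/2)^5$, to obtain
\begin{align*}
|P_1(x)|\le2(2|x|)^{N_1}\le(|x|/2)^{5(N_1+1)}\le W(x)^2(x/2)^{2M'} .
\end{align*}
Thus $P(x)\le0<\min_jc_j$. This proves (\ref{eq:goal}), and $\deg P\le CA$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Suppose that such a learning algorithm exists. We use it to distinguish the two cases of CLWE. Constants implied by $O(\cdot)$ may depend on $\bpi$, $\sim$, $\epsilon$ and the learner, but not on $\nu$ or $\bs$. As is usual for CLWE, we describe the reduction with real numbers. Carrying it out with polynomially many bits changes the law of each simulated observation by at most $2^{-\nu}$ in total variation, which can be absorbed in the rounding error below.

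\medskip\noindent\emph{The oscillation.}
Let $(j,k,l)$ be an unlinked triple with $J(j,k,l)=\Gamma$, and call the indices strictly between $j$ and $l$ \emph{active}. By transitivity, $k$ cannot be equivalent both to a smaller and to a larger active index. If it is equivalent to no smaller active index, choose $m$ slightly below $\pi_k$. Otherwise, choose $m$ slightly above $\pi_k$. In either case, $m\in(\pi_j,\pi_l)\setminus\bpi$, and
\begin{align}
\text{the active levels of each class all lie on the same side of }m. \label{eq:oneside}
\end{align}
Consider a step function of period $1$ with mean $m$ which takes only the values $\pi_j$ and $\pi_l$. Its Fej\'er means have mean $m$, take values in $[\pi_j,\pi_l]$, and converge to it in $L_1$. Since $H$ is $2$-Lipschitz, we may choose $m$ close enough to $\pi_k$, and then a Fej\'er mean
\begin{align*}
\psi(\omega)=m+\sum_{0<|r|\le L}\psi_re^{2\pi\mathrm ir\omega},
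\end{align*}
such that
\begin{align}
H(m)-\int_0^1H(\psi(\omega))\,d\omega\ge\Gamma-\epsilon/4 . \label{eq:gap}
\end{align}
Let $\Lambda$ be the Lipschitz constant of $\psi$, and fix $u\in(0,\frac12)$ with $2\Lambda u+2u^2\le\epsilon/8$.

\medskip\noindent\emph{Simulating observations.}
Given a CLWE pair $(\bx,\omega)$, draw $U$ uniformly from $[-u,u]$, and set $t=1+U/\gamma$ and $\bx'=\bx/t$. Given $U$, the vector $\bx'$ has the $N(0,t^{-2}I_\nu)$ density, which we denote by $\phi_t$. Let
\begin{align*}
\mathcal S=\big\{\bx'\in\bbR^\nu:\ \big|\|\bx'\|_2^2-\nu\big|\le\sqrt\nu/u\big\}.
\end{align*}
By Chebyshev's inequality, $\mathcal S$ has standard Gaussian probability at least $1-2u^2$. For $\bx'\in\mathcal S$,
\begin{align*}
\log\frac{\phi_1(\bx')}{\phi_t(\bx')}
=\nu\Big(\frac{t^2-1}2-\log t\Big)+\frac{t^2-1}2\big(\|\bx'\|_2^2-\nu\big).
\end{align*}
Since $|t-1|\le u/(2\sqrt\nu)$, both terms are bounded, and $\phi_1/\phi_t\le C_0$ on $\mathcal S$ for an absolute constant $C_0$. We accept the pair with probability $\I\{\bx'\in\mathcal S\}\,\phi_1(\bx')/(C_0\phi_t(\bx'))$. If it is accepted, we draw $Y$ from the Bernoulli distribution with mean $\psi(\omega)$.

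The probability of acceptance is at least $1/(2C_0)$. Given acceptance, $\bx'$ is a standard Gaussian vector conditioned on $\mathcal S$, and $U$ is uniform and \emph{independent} of $\bx'$. In the null case, $Y$ has mean $m$ and is independent of $\bx'$. In the planted case, $\omega=(\gamma+U)\ip{\bs}{\bx'}+\xi$ modulo $1$, with $\xi$ independent of $(\bx',U)$. For each fixed $\bs$, we therefore have $\bbP\{Y=1\mid\bx'\}=F(\ip{\bs}{\bx'})$, where
\begin{align}
F(z)=\bbE\,\psi\big((\gamma+U)z+\xi\big)
=m+\sum_{0<|r|\le L}\psi_r\,\bbE\{e^{2\pi\mathrm ir\xi}\}\;e^{2\pi\mathrm ir\gamma z}\;\frac{\sin(2\pi ruz)}{2\pi ruz}. \label{eq:F}
\end{align}

\medskip\noindent\emph{The boundaries are linear.}
On the real line, $F$ takes values in $[\pi_j,\pi_l]$ and is $O(\sqrt\nu)$-Lipschitz. By (\ref{eq:F}), it extends to an entire function with $|F(z)|\le\exp(O(1+\sqrt\nu\,|z|))$, and $|F(z)-m|=O(1/|z|)$ for real $z$. Let $2\eta$ be the distance from $m$ to $\bpi$. There is then a constant $z_0$, not depending on $\nu$, such that $|F(z)-m|\le\eta$ for real $z$ with $|z|\ge z_0$.

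Consider a class which contains active indices. By (\ref{eq:oneside}), Proposition~\ref{prop:levels} applies with $A=O(\sqrt\nu)$, either to $F(z_0\,\cdot)$ and the active levels of the class, or to $1-F(z_0\,\cdot)$ and their complements. We obtain one polynomial $P$ for the class, of degree $O(\sqrt\nu)$, such that
\begin{align}
\sign(P(z)-\pi_\alpha)=\sign(F(z)-\pi_\alpha) \label{eq:match}
\end{align}
for all $z\in\bbR$ and all active $\alpha$ in the class. For a class with no active indices, take $P=0$. Let $D_0=O(\sqrt\nu)$ be a positive integer which bounds all of these degrees.

Let $\tilde\bx$ be obtained by rounding each coordinate of $\bx'$ to a multiple of $2^{-\nu}$, and let $\bX$ be the vector of all monomials in $\tilde\bx$ of degree at most $D_0$. Its dimension is
\begin{align*}
d=\binom{\nu+D_0}{D_0}=\exp\big(O(\sqrt\nu\log\nu)\big).
\end{align*}
Since $\bx'\in\mathcal S$, the number $b$ of bits in each coordinate is polynomial in $\nu$. The reduction gives the learner the pairs $(\bX,Y)$. Computing them requires no knowledge of $\bs$.

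Let $Q_{\bs}$ be the distribution with this law for $\bX$ and with $p(\bX)=F(\ip{\bs}{\tilde\bx})$. In the planted case, each simulated observation is within $O(\nu2^{-\nu})$ of $Q_{\bs}$ in total variation, because $F$ is $O(\sqrt\nu)$-Lipschitz.

We check that $Q_{\bs}\in\calP_d(\bpi,\sim)$. For each class, $P(\ip{\bs}{\tilde\bx})$ is a linear function of $\bX$, and we take its coefficient vector as the direction of the class. For active $\alpha$, (\ref{eq:model}) holds with $A_\alpha=(\pi_\alpha,\infty)$ by (\ref{eq:match}). Since $\pi_j\le F\le\pi_l$, it holds with $A_\alpha=\bbR$ for $\alpha\le j$, and with $A_\alpha=\emptyset$ for $\alpha\ge l$.

\medskip\noindent\emph{The Bayes risk.}
By the first expression in (\ref{eq:F}), $|F(z)-\psi(\gamma z)|\le\Lambda(u|z|+1/\nu)$. If $z$ is standard normal, then $\gamma z$ modulo $1$ tends to the uniform distribution as $\nu\to\infty$. The law of $\ip{\bs}{\bx'}$ is within $2u^2$ of the standard normal law in total variation, and $0\le H\le1$. Hence, uniformly in $\bs$, the Bayes risk under $Q_{\bs}$ is at most
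\begin{align*}
\int_0^1H(\psi(\omega))\,d\omega+2\Lambda u+2u^2+o(1).
\end{align*}
By (\ref{eq:gap}) and the choice of $u$, this is at most $H(m)-\Gamma+\epsilon/2$ for large $\nu$.

\medskip\noindent\emph{The test.}
Run the learner on simulated observations, enforcing its time bounds, to obtain a rule $\hat g$. Estimate $R(\hat g)$ from $\nu$ further observations, and report the planted case if the estimate is below $H(m)-\epsilon/4$. The total running time is $\exp(O(\sqrt\nu\log\nu))$. In particular, the total variation errors of all simulated observations sum to $o(1)$.

In the planted case, with probability at least $2/3-o(1)$,
\begin{align*}
R(\hat g)\le\big(H(m)-\Gamma+\epsilon/2\big)+(\Gamma-\epsilon)=H(m)-\epsilon/2 .
\end{align*}
In the null case, $Y$ is independent of $\bX$ and has mean $m$, so every rule has risk at least $H(m)$. The loss lies in $[0,2]$, so by Hoeffding's inequality the test has advantage at least $2/3-o(1)$. This contradicts Assumption~\ref{ass:clwe}. \qed

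\section{Proof of Corollary~\ref{cor:single}}

With a single class, $(j,k,l)$ is unlinked if and only if $j=k-1$ or $l=k+1$. By the concavity of $H$, $J(j,k,l)$ does not decrease when $j$ is decreased or $l$ is increased. This gives the formula. The slopes of $H$ lie in an interval of length $2$, so $J(j,k,l)\le2\min\{\pi_k-\pi_j,\ \pi_l-\pi_k\}$, which gives the inequality.

If $K\le2$, every triple is unlinked. Since $H$ is piecewise linear with $H(0)=H(1)=0$, we have $\max_kJ(0,k,K+1)=\max_kH(\pi_k)=H_{\max}$. \qed

\section{Proof of Corollary~\ref{cor:equal}}

For equally spaced levels and $0\le k\le K+1$, direct summation gives $H(\pi_k)=k(K+1-k)/(K(K+1))$. Hence
\begin{align*}
J(j,k,l)=\frac{(k-j)(l-k)}{K(K+1)},\qquad
H_{\max}=\frac{\lfloor(K+1)^2/4\rfloor}{K(K+1)}\ge\frac{K+2}{4(K+1)}>\frac14 .
\end{align*}

We first prove (b). Triples with $k-j=1$ or $l-k=1$ are always unlinked, and the largest value of $(k-j)(l-k)$ among them is $K$. For any other triple, the differences $\beta-\alpha$ with $j<\alpha<k<\beta<l$ are exactly $2,\ldots,l-j-2$. None of these is a multiple of $r$ if and only if $l-j\le r+1$. Thus, a triple is unlinked if and only if $\min\{k-j,\ l-k\}=1$ or $l-j\le r+1$. The largest product under the second condition is $\lfloor(r+1)^2/4\rfloor$. This proves (b), and (a) is the case $r=1$.

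For (c), the triple $(0,\lceil K/2\rceil,K+1)$ is unlinked under the stated pattern and under all of its refinements, and its value of $J$ is $H_{\max}$. \qed

\end{document}
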